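\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Exact Cost of Early Stopping in Rectified Flow:\\
Optimal Discretization Complexity of the Deterministic Euler Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for rectified flow (RF) with bounded data stop the sampler at time $1-\delta$, and models are often compared by how their step counts grow as $\delta\to0$. We determine this growth for the Euler sampler with the exact vector field and no corrector. For every bounded target in $\R^d$, $\widetilde O(d\log^{3/2}(1/\delta)/\eps)$ steps give total variation error $\eps$. This rate was previously known for a sampler that injects fresh noise at every step. Conversely, one target on $[0,1]$ requires $\Omega(\log^{3/2}(1/\delta)/\eps)$ steps on every time grid, once $\delta$ is polynomially small in $\eps$. In fixed dimension our bounds match up to a constant. The upper bound rests on a dissipation mechanism: the posterior covariance damps the gradient of the density error in the directions in which an Euler step creates it. As a result, errors from different noise scales add in squares, although the sampler is deterministic. On smooth manifolds the cost falls to $\log_2\log(1/\delta)+O_\eps(1)$ steps, which is optimal including the leading constant.
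\end{abstract}

\section{Introduction}

Rectified flow \citep{liu} turns a Gaussian seed into a sample from a target $q^*$ on $\R^d$ by solving an ODE. Let $Y\sim q^*$ and $Z\sim\mathcal N(0,I_d)$ be independent, and let $q_t$ be the law of $(1-t)Z+tY$. The vector field
\[
v^*(t,X)=\E[\,Y-Z\mid(1-t)Z+tY=X\,]
\]
transports $q_0$ to $q_t$. Given a grid $0=t_0<\dots<t_N=1-\delta$, the Euler sampler computes
\begin{equation}\label{eq:euler}
\hat X_{j+1}=\hat X_j+(t_{j+1}-t_j)\,v^*(t_j,\hat X_j),\qquad \hat X_0\sim\mathcal N(0,I_d).
\end{equation}
The early stopping parameter $\delta$ is needed because $v^*$ can be singular at $t=1$. It also sets the resolution of the samples: if $|Y|\le R$, then $W_2(q_{1-\delta},q^*)\le\delta\sqrt{d+R^2}$. We write $N^*(q^*,\delta,\eps)$ for the least $N$ such that some grid gives
\[
\TV\big(\mathrm{Law}(\hat X_N),q_{1-\delta}\big)\le\eps .
\]

\citet{yang} proposed the cost of early stopping as an explanation for the speed of RF. They add a Langevin corrector to \eqref{eq:euler} and obtain $O(\eps^{-1}\delta^{-6})$ steps for fixed $d$ and $R$. They then compare this exponent with those proved for variance preserving (VP) and variance exploding diffusions. Such a comparison involves only upper bounds, and the corrector makes the sampler random. It leaves the underlying question open:

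\begin{center}
\emph{How many steps does the deterministic sampler really need as $\delta\to0$,\\ and is this fewer than a diffusion predictor needs?}
\end{center}

\subsection{Our Contribution}

We answer this question for the exact vector field. Table~\ref{tab} summarizes the results.

\paragraph{An Upper Bound without a Corrector.}
The sampler crosses about $L=\log(1/\delta)$ noise scales. A step of relative size $L/N$ makes an error of order $(L/N)^2$, so adding the errors of the steps leads to $N\approx L^2/\eps$. Theorem~\ref{thm:upper} shows that these errors cancel, for every bounded target, and that $\widetilde O(dL^{3/2}/\eps)$ steps suffice.

\paragraph{A Matching Lower Bound for Every Grid.}
Theorem~\ref{thm:lower} gives a single target on which no grid does better, even a grid designed for that target. For fixed $d$, small $\eps$, and $\delta$ polynomially small in $\eps$, the two theorems give
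\begin{equation}\label{eq:sharp}
\sup_{q^*\text{ on }[0,1]^d}N^*(q^*,\delta,\eps)=\Theta_d\!\left(\frac{\log^{3/2}(1/\delta)}{\eps}\right).
\end{equation}

\paragraph{Smooth Manifolds and a Separation from the VP Predictor.}
On a smooth manifold, one Euler step can nearly square the noise level. Theorem~\ref{thm:manifold} shows that the cost is then $\log_2\log(1/\delta)+O_\eps(1)$. In contrast, the VP predictor of \citet{chen}, run alone, needs $\Omega(\log^2(1/\delta)/\eps)$ steps for a point mass (Proposition~\ref{prop:vp}). As $\delta\to0$, this exceeds what RF needs for its worst target.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Sampler & Target & Steps & Reference\\
\midrule
RF with Langevin corrector & bounded & $O_d(\eps^{-1}\delta^{-6})$ & \citet{yang}\\
Reverse SDE & general & $\widetilde O(dL^2/\eps^2)$ & \citet{benton}\\
ODE step, then fresh noise & general & $\widetilde O(dL^{3/2}/\eps)$ & \citet{jain}\\
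\midrule
RF Euler & bounded & $\widetilde O(dL^{3/2}/\eps)$ and $O_d(L^{3/2}/\eps)$ & Theorem~\ref{thm:upper}\\
RF Euler, any grid & Riesz product & $\Omega(\sqrt d\,L^{3/2}/\eps)$ & Theorem~\ref{thm:lower}\\
RF Euler & smooth manifold & $\log_2L+O_\eps(1)$, sharp & Theorem~\ref{thm:manifold}\\
VP predictor, any grid & point mass & $\Omega(\sqrt d\,L^2/\eps)$ & Proposition~\ref{prop:vp}\\
\bottomrule
\end{tabular}
\caption{Steps for TV error $\eps$ at noise level $\delta$, with $L=\log(1/\delta)$. Here $\widetilde O$ hides logarithms of $d$, $R$, $L$ and $1/\eps$. The first three results also allow an error in the learned field.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Complexity of Flow-based Models.}
For bounded targets, the Wasserstein bound of \citet{gao} is exponential in a power of $1/\delta$, and \citet{yang} reach a polynomial bound through the predictor-corrector method of \citet{chen}. Under additional regularity conditions, \citet{steph} and \citet{vard} prove Wasserstein rates for ODE samplers.

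\paragraph{Deterministic Diffusion Samplers.}
After a change of variables, \eqref{eq:euler} is DDIM \citep{ddim}. \citet{li23,li24} compare the densities of a deterministic sampler and of the forward process, and the latter paper obtains $\widetilde O(d/\eps)$ steps. \citet{liang} replace $d$ by an intrinsic dimension for DDIM. These works take the final noise level polynomially small in $N$ and add up one-step errors, which produces higher powers of the logarithm. Our formula for the one-step density ratio, in \eqref{eq:rb}, comes from this line of work. The cancellation between steps is the new part. Gaussian examples show that DDIM has order at most one \citep{jiao}, but they do not address the dependence on $\delta$.

\paragraph{Stochastic and Higher-order Samplers.}
When noise is injected, the chain rule for the KL divergence makes errors add in squares \citep{benton}. The closest rate to ours is that of \citet{jain}, who follow each ODE step by a noising step. That argument does not apply to \eqref{eq:euler}, whose transition kernels are point masses. Higher-order methods can improve the dependence on $\eps$ \citep{gatmiry}; our lower bounds do not cover them.

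\paragraph{Data on Manifolds.}
\citet{pot} prove bounds that are linear in the intrinsic dimension for a stochastic sampler. It is well known that the denoiser approaches the projection onto the data \citep{perm,wan}; see \citet{brosse} for small-noise expansions. Theorem~\ref{thm:manifold} uses an elementary version of these expansions.

\section{Preliminaries}

Put $s=t/(1-t)$ and $z=X/(1-t)$. Let $\rho_s$ be the density of $sY+Z$, and let $m_s(z)=\E[Y\mid sY+Z=z]$. Since $v^*=(m_s-X)/(1-t)$, the sampler \eqref{eq:euler} becomes
\begin{equation}\label{eq:z}
z_{j+1}=z_j+(s_{j+1}-s_j)\,m_{s_j}(z_j),
\end{equation}
and the exact flow becomes $dz/ds=m_s(z)$. Each step is the gradient of $|z|^2/2$ plus a smooth convex function. It is therefore a diffeomorphism with a $1$-Lipschitz inverse.

We also use $\sigma=1/s$ and $x=\sigma z$. Let $f_\sigma$ be the density of $Y+\sigma Z$, and let $\xi_\sigma=-\sigma\nabla\log f_\sigma$. The exact flow is then $dx/d\sigma=\xi_\sigma(x)$, and the sampler is
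\begin{equation}\label{eq:x}
x_{j+1}=x_j+(\sigma_{j+1}-\sigma_j)\,\xi_{\sigma_j}(x_j).
\end{equation}
These changes of variables preserve total variation.

\paragraph{Notation.}
We write $\av{\cdot}$ for the posterior expectation given $sY+Z=z$. Define
\[
\xi=\av Z=-\nabla\log\rho_s,\qquad W=\xi-Z=s(Y-m_s),\qquad \Gamma=\av{WW^\top}=\nabla(sm_s),
\]
\[
U=Z\cdot W,\qquad V=\av{U^2}-\av U^2,\qquad |e|_\Gamma^2=e^\top\Gamma e .
\]
The size of the posterior is measured by
\[
Q_s(z)=\log\av{e^{|Z|^2/4}},\qquad
\kappa_s(z)=\inf_{z'}\Big\{|z-z'|+\sqrt{1+Q_s(z')}\Big\}.
\]
A subscript $j$ denotes evaluation at $(s_j,z_j)$, and $\gamma$ is the standard Gaussian density. The constants $c,C$ and those implied by $\lesssim$ and $O(\cdot)$ are absolute unless we say otherwise.

\section{Guarantee for RF with a Deterministic Sampler and No Corrector}

\subsection{Algorithm}

\begin{assumption}\label{ass}
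The target $q^*$ is supported in the ball of radius $R\ge1$ about the origin.
\end{assumption}

The algorithm is \eqref{eq:z} on a geometric grid. Take one step from $s=0$ to $s_0=\eps/R$. Then take $n=N-1$ steps with $s_j=(1+h)^js_0$, where $h$ is determined by $s_n=(1-\delta)/\delta$.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds. Let $\eps,\delta\in(0,1/4]$ and $L=\log(R/(\eps\delta))$. The output of the algorithm is within $\eps$ of $q_{1-\delta}$ in total variation whenever
\[
N\ge C\,\min\big\{d+\log(L/\eps),\ d^{3/2}\big\}\,\frac{L^{3/2}}{\eps}.
\]
\end{theorem}

The first term in the minimum gives linear dependence on the dimension. The second removes all extra logarithms and gives the upper bound in \eqref{eq:sharp}. To reach Wasserstein resolution $\eps_{W_2}$, take $\delta=\eps_{W_2}/\sqrt{d+R^2}$. For the exact field, the factor $\eps_{W_2}^{-6}$ of \citet{yang} is thus replaced by $\log^{3/2}(1/\eps_{W_2})$.

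\begin{remark}[One-step models]
A model with zero consistency distillation loss for the Euler teacher \eqref{eq:euler} equals the composition of the Euler maps almost everywhere. Our upper and lower bounds therefore also give the size of the training grid for such a model. No Lipschitz constant of the model appears.
\end{remark}

\subsection{Technique Novelty}

\paragraph{The Density Error.}
Start the geometric steps from $\rho_{s_0}$. Let $p_j$ be the density of $z_j$, and put $F_j=\log(p_j/\rho_{s_j})$, so that $F_0=0$.

Interpolate a step from $(s,z)$ by $z_u=z+usm_s(z)$, for $0\le u\le h$. Since $z_u-(1+u)sY=Z-uW$, the posterior at $((1+u)s,z_u)$ is the original posterior tilted by $e^{H}$, where $H=uU-u^2|W|^2/2$. Moreover, $\rho_{(1+u)s}(z_u)=\rho_s(z)\av{e^H}$. Define
\begin{equation}\label{eq:rb}
r_u(z)=-\log\det(I+u\Gamma)-\log\av{e^H},\qquad b_u=\frac{\av{We^H}}{\av{e^H}} .
\end{equation}
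The vector $b_u$ is the exact velocity minus the Euler velocity. The interpolated log density ratio satisfies $F_{j,u}(z_{j,u})=F_j(z_j)+r_u(z_j)$. Its gradient $g_{j,u}=\nabla F_{j,u}(z_{j,u})$ therefore satisfies
\begin{equation}\label{eq:g}
(I+u\Gamma_j)\,g_{j,u}=g_j+\nabla r_u(z_j),\qquad g_{j+1}=g_{j,h}.
\end{equation}

\paragraph{A Directional Perturbation Lemma.}
Equation \eqref{eq:g} damps the gradient only in directions in which the posterior has variance. For singular data, some directions may stay undamped for arbitrarily many scales. The next lemma shows that an Euler step creates correspondingly little error in those directions.

\begin{lemma}\label{lem:step}
Suppose $h\kappa^2\le c$. Then $h\|\Gamma\|\le1/2$, $|b_u|\lesssim\kappa$ and $V+\tr\Gamma^2\lesssim\kappa^4$. For every $e\in\R^d$ and $u\in[0,h]$:
\begin{enumerate}
\item[(a)] $|e\cdot b_u|\lesssim h\,|e|_\Gamma\sqrt{1+V}$.
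\item[(b)] $|e\cdot\nabla r_u|\lesssim h^2\kappa^2\,|e|_\Gamma\sqrt{1+V+\tr\Gamma^2}$.
\item[(c)] $r_u\ge\frac13u^2\tr\Gamma^2-Ch^2(1+V)$ and $|r_u|\lesssim h^2\kappa^4$.
\item[(d)] Over the full step, the increment of $P=\tr\Gamma+|\xi|^2/2$ is at most $-hV/2+Ch\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Dissipation]\label{lem:diss}
Along any Euler path with $h\kappa_i^2\le c$ for all $i\le j$,
\[
|g_{j+1}|^2+\sum_{i\le j}\int_0^h|g_{i,u}|^2_{\Gamma_i}\,du\ \lesssim\ h^3\sum_{i\le j}\kappa_i^4\,(1+V_i+\tr\Gamma_i^2).
\]
\end{lemma}

\paragraph{Proof Sketch.}
An integration by parts shows that $\E\min(F^2,1)$ grows at a rate controlled by $\E|g\cdot b|$. By part (a), this rate involves $g$ only through $|g|_\Gamma$, which is the quantity that Lemma~\ref{lem:diss} controls. Ignoring the dimension, Cauchy--Schwarz gives $\E\min(F^2,1)\lesssim h^2L$. The TV error is then $h\sqrt L$, where adding one-step errors gives $hL$. It remains to control $\kappa$ under the law of the sampler, and the bound on $|g|$ does this as well. The proofs are in Appendices~\ref{app:step} and~\ref{app:upper}.

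\section{A Matching Lower Bound for Every Time Grid}

For a small absolute constant $\eta>0$, let $\mu$ be the Riesz product \citep{zyg}
\begin{equation}\label{eq:riesz}
\mu(dx)=\prod_{k\ge0}(1+\eta\cos\omega_kx)\,dx\quad\text{on }[0,1],\qquad\omega_k=2\pi3^k .
\end{equation}
This probability measure is the weak limit of the partial products.

\begin{theorem}\label{thm:lower}
There are absolute constants $\eta,c,c_0>0$ such that, whenever $\sqrt d\,\delta^{c_0}\le\eps\le c_0$,
\[
N^*(\mu^{\otimes d},\delta,\eps)\ \ge\ c\,\frac{\sqrt d\,\log^{3/2}(1/\delta)}{\eps}.
\]
\end{theorem}

At noise level $\sigma$, the $k$-th oscillation of $\mu$ is damped by $A_k(\sigma)=e^{-\omega_k^2\sigma^2/2}$. To first order in $\eta$, an Euler step replaces $A_k$ by its tangent line. A single $A_k$ has an inflection point, so a well-chosen grid can cancel its error. The sum $\sum_kA_k$, however, is convex, so no grid can cancel all of these errors. Their total is at least of order $L^2/N$, and it is spread over about $L$ frequencies. A martingale argument turns this into a TV error of order $L^{3/2}/N$. Appendix~\ref{app:lower} gives the proof, including the nonlinear terms and steps of arbitrary size.

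\section{Smooth Manifolds and Comparison with the VP Predictor}

\begin{theorem}\label{thm:manifold}
Suppose $q^*$ has a positive Lipschitz density on a compact $C^2$ submanifold of $\R^d$ without boundary. For $\eps,\delta\in(0,1/4]$,
\[
N^*(q^*,\delta,\eps)\le\log_2\log(1/\delta)+C_{q^*}\,\eps^{-1}\log^{3/2}(1/\eps).
\]
For the uniform law on the unit circle in $\R^2$, $N^*(q^*,\delta,1/2)\ge\log_2\log(1/\delta)-C$.
\end{theorem}

The VP marginals are the laws of $\alpha Y+\sqrt{1-\alpha^2}\,Z$. The predictor of \citet{chen} freezes the score during a step. It moves from $\alpha$ to $\alpha'>\alpha$ by
\begin{equation}\label{eq:vp}
X'=\frac{\alpha'}{\alpha}X+\Big(\frac{\alpha'}{\alpha}-1\Big)\nabla\log q^{\mathrm{VP}}_\alpha(X).
\end{equation}

\begin{proposition}\label{prop:vp}
Let $Y=0$. Run $N$ steps of \eqref{eq:vp} from $\mathcal N(0,I_d)$, on any grid that ends at $\sqrt{1-\alpha^2}=\delta\le1/4$. If the TV error is at most $\eps\le c$, then $N+1\ge c\sqrt d\,\log^2(1/\delta)/\eps$.
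\end{proposition}

Both results are proved in Appendix~\ref{app:manifold}. The RF and VP marginals agree after rescaling, so the separation comes from the quantity that is frozen during a step. A VP model sampled with DDIM has the same guarantees as RF.

\section{Conclusion}

For bounded targets in fixed dimension, the worst-case complexity of the RF Euler sampler is $\Theta(\log^{3/2}(1/\delta)/\eps)$ as $\delta\to0$. On smooth manifolds, its dependence on $\delta$ is $\log_2\log(1/\delta)$. Neither rate needs a corrector or injected noise.

\paragraph{Future Work and Limitation.}
We study discretization error only, so the vector field is exact throughout. The error of a learned field need not satisfy the directional bounds of Lemma~\ref{lem:step}. Theorem~\ref{thm:lower} concerns Euler's method and requires $\delta$ to be polynomially small in $\eps$. When the dimension grows, a factor $\sqrt d$ separates our upper and lower bounds.

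\appendix

\section{Properties of One Euler Step}\label{app:step}

\begin{lemma}\label{lem:size}
The function $\kappa_s$ is $1$-Lipschitz and satisfies $1\le\kappa_s\le\sqrt{1+Q_s}$ and $\av{e^{|Z|^2/8}}\le e^{2\kappa_s^2}$. Also $\int e^{Q_s}\rho_s=2^{d/2}$. For $h\le1$, every Euler step satisfies
\begin{equation}\label{eq:Q}
Q_{j+1}\le(1-h)Q_j+2h\av{|Z|^2}_j .
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz property and the bounds on $\kappa_s$ follow from its definition. The integral equals $\E e^{|Z|^2/4}=2^{d/2}$.

Let $z=z'+v$, and use primes for the posterior at $z'$. The posterior at $z$ is its tilt by $e^{-v\cdot Z'}$. We have $|Z'+v|^2/8-v\cdot Z'\le|Z'|^2/4+5|v|^2/4$. Jensen's inequality gives $|\xi'|^2\le4Q'$ and $\av{e^{-v\cdot Z'}}'\ge e^{-2|v|\sqrt{Q'}}$. Hence $\log\av{e^{|Z|^2/8}}\le2(|v|+\sqrt{Q'})^2$, and we take the infimum over $z'$.

For \eqref{eq:Q}, take $u=h$. Since $|Z-hW|^2=|Z|^2-2H$,
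\[
Q_{j+1}=\log\av{e^{|Z|^2/4+H/2}}-\log\av{e^H}.
\]
Now $H\le hU\le h(|\xi|^2-|Z|^2)/2$. By Jensen's inequality, the first term is at most $h|\xi|^2/4+(1-h)Q_j$. The second is at most $-\av H=(h+h^2/2)\tr\Gamma$. Finally, $\av{|Z|^2}=|\xi|^2+\tr\Gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\lambda=\kappa+|Z|$, and let $\|\cdot\|_2$ be the posterior $L^2$ norm. By Lemma~\ref{lem:size}, the posterior probability of $|Z|>a$ is at most $e^{-a^2/16}$ for $a\ge6\kappa$. Thus $\av{\lambda^k}\lesssim_k\kappa^k$, $|\xi|\lesssim\kappa$, $|W|\lesssim\lambda$ and $|U|\lesssim\lambda^2$. This gives $\tr\Gamma\lesssim\kappa^2$ and the stated bounds on $\|\Gamma\|$, $\tr\Gamma^2$ and $V$. Splitting at $|Z|=6\kappa$ also gives
\begin{equation}\label{eq:split}
\av{f^2\lambda^k}\lesssim_k\kappa^k\av{f^2}+1\qquad\text{whenever }|f|\lesssim\lambda^2 .
\end{equation}

A bar denotes centering under the posterior. Since $U\le|\xi|^2/4$ and $\av H=-(u+u^2/2)\tr\Gamma$, we have $\bar H\le1$. Next,
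\[
\|\bar H-u\bar U\|_2\lesssim h^2\kappa^2,\qquad
\|\bar H\|_2\lesssim h\sqrt{1+V},\qquad
\|\bar H^2\|_2\lesssim h^2\kappa^2\sqrt{1+V},
\]
where the last bound is \eqref{eq:split} with $f=\bar H/h$. On $(-\infty,1]$ we have $0\le e^x-1-x\le x^2$. Therefore $1\le\av{e^{\bar H}}\le1+Ch^2(1+V)$. The tilt $\omega=e^H/\av{e^H}$ is thus bounded by an absolute constant, and
\begin{equation}\label{eq:tilt}
\omega=1+u\bar U+\varrho,\qquad\|\varrho\|_2\lesssim h^2\kappa^2\sqrt{1+V}.
\end{equation}
In particular, $|b_u|\lesssim\kappa$.

\emph{(a)} Apply Cauchy--Schwarz to $e\cdot b_u=\av{(e\cdot W)(\omega-1)}$.

\emph{(b)} The value of $\xi$ at the new point is $\xi_u=\av{(Z-uW)\omega}=\xi-(1+u)b_u$. Differentiating the posterior gives $\partial_e\Gamma=\av{(e\cdot W)WW^\top}$. Hence
\[
\nabla r_u=-\xi+(I+u\Gamma)\xi_u-u\av{W\,W^\top(I+u\Gamma)^{-1}W}.
\]
By \eqref{eq:tilt}, $b_u=u\Gamma\xi-u\av{W|W|^2}+\av{W\varrho}$. The first-order terms cancel and leave
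\[
\nabla r_u=-\av{W\varrho}-u\big(I+(1+u)\Gamma\big)b_u+u^2\av{W\,W^\top\Gamma(I+u\Gamma)^{-1}W}.
\]
Take the inner product with $e$. The first term is at most $|e|_\Gamma\|\varrho\|_2$. For the second, use (a) and $|\Gamma e|_\Gamma\le\|\Gamma\||e|_\Gamma$. The third is at most $h^2|e|_\Gamma\|W^\top\Gamma W\|_2$. By \eqref{eq:split} with $f=|W|_\Gamma$,
\[
\|W^\top\Gamma W\|_2^2\le\|\Gamma\|\av{|W|_\Gamma^2|W|^2}\lesssim\kappa^4(1+\tr\Gamma^2).
\]

\emph{(c)} We have
\[
r_u=\big[u\tr\Gamma-\log\det(I+u\Gamma)\big]+\tfrac12u^2\tr\Gamma-\log\av{e^{\bar H}} .
\]
Now use $x^2/3\le x-\log(1+x)\le x^2/2$ on $[0,1/2]$.

\emph{(d)} Write $P=\av{|Z|^2}-|\xi|^2/2$. Its new value is $\av{(|Z|^2-2H)\omega}-|\xi_h|^2/2$. Since $|Z|^2=|\xi|^2-\xi\cdot W-U$, the increment equals
\[
-\av{\bar U(\omega-1)}-2\av{H\omega}+h\,\xi\cdot b_h-\tfrac12(1+h)^2|b_h|^2 .
\]
By \eqref{eq:tilt}, the first term is at most $-hV+Ch^2\kappa^2(1+V)$. The next two are $O(h\kappa^2)$, and the last is nonpositive. \qed

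\subsection{Proof of Lemma~\ref{lem:diss}}

Write the bound in Lemma~\ref{lem:step}(b) as $B_i|e|_{\Gamma_i}$. Take the inner product of \eqref{eq:g} at $u=h$ with $g_{i+1}$, and apply Young's inequality to both terms on the right. This gives
\begin{equation}\label{eq:energy}
|g_{i+1}|^2+h|g_{i+1}|_{\Gamma_i}^2\le|g_i|^2+B_i^2/h .
\end{equation}
Choosing $e=\Gamma_i\nabla r_u$ shows that $|\nabla r_u|_{\Gamma_i}\le\|\Gamma_i\|B_i\le B_i/(2h)$. Since
\[
g_{i,u}=(I+u\Gamma_i)^{-1}\big[(I+h\Gamma_i)g_{i+1}-\nabla r_h+\nabla r_u\big],
\]
we get $|g_{i,u}|_{\Gamma_i}\le2|g_{i+1}|_{\Gamma_i}+B_i/h$. Now sum \eqref{eq:energy}, using $g_0=0$. \qed

\subsection{An Integration by Parts}

Fix a smooth $\varphi:\R\to[0,1]$ with $\varphi(x)\asymp\min(x^2,1)$ and $\varphi(x)=1$ for $|x|\ge1$. In this subsection and the next appendix, $\E$ and $\PP$ refer to the Euler path. We have
\begin{equation}\label{eq:tv}
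\TV(p_n,\rho_{s_n})=\E(1-e^{-F_n})_+\lesssim\E\sqrt{\varphi(F_n)} .
\end{equation}
The point $z_{j,u}$ determines $z_0,\dots,z_j$, each in a $1$-Lipschitz way. We may therefore regard any function of the past as a function of the current point.

\begin{lemma}\label{lem:ibp}
Let $\chi\in[0,1]$ be a Lipschitz function of $z_0,\dots,z_j$, supported where $h\kappa_i^2\le c$ for all $i\le j$. During step $j$,
\[
\Big|\frac{d}{du}\E[\chi\varphi(F_{j,u})]\Big|\lesssim
\E\Big[\mathbf 1_{\{|F_{j,u}|<1\}}\big(\chi\,|g_{j,u}\cdot b_u|+|\nabla\chi\cdot b_u|\big)\Big].
\]
\end{lemma}

\begin{proof}
The Euler density $p$ and the exact density $\rho$ solve continuity equations whose velocities differ by $b$. Along an Euler path, therefore, $dF/du=\operatorname{div}(\rho b)/\rho$, while $\chi$ is constant. The derivative in question equals
\[
\int\chi\varphi'(F)e^F\operatorname{div}(\rho b)
=-\E\big[\chi(\varphi'+\varphi'')(F)\,g\cdot b+\varphi'(F)\,\nabla\chi\cdot b\big].
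\]
There is no contribution from infinity, because $b$, $g$ and $dF/du$ are bounded on the support of $\chi$ and $p$ is integrable.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The initial step produces $\mathcal N(s_0\E Y,I_d)$. By convexity, its TV distance from $\rho_{s_0}$ is at most $s_0R/2=\eps/2$. By data processing, it remains to treat the chain started from $\rho_{s_0}$.

Put $T=nh$. Under the hypothesis of the theorem, $h\le1/2$, $T\ge1$ and $T\asymp L$. We prove the two bounds
\begin{equation}\label{eq:two}
\TV(p_n,\rho_{s_n})\lesssim\big(d+\log(1/h)\big)\,h\sqrt T,
\qquad
\TV(p_n,\rho_{s_n})\lesssim d^{3/2}h\sqrt T .
\end{equation}
The theorem follows because $h\asymp L/N$.

\subsection{Linear Dependence on the Dimension}

Let $D=C_0(d+\log(1/h))$ with $C_0$ large, and let $\beta=hD\sqrt T$. We may assume that $\beta$ is less than a small constant. Then $hD\le\beta$, $T\le h^{-2}$ and $n\le h^{-3}$.

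\paragraph{Step 1: Bounds along a path.}
Let $K_j=\max_{i\le j}\kappa_i$, which is a $1$-Lipschitz function of the current point. Suppose $K_j\le10\sqrt D$. Summing Lemma~\ref{lem:step}(d), with $P\ge0$ and $P_0\lesssim D$, gives
\begin{equation}\label{eq:V}
h\sum_{i\le j}(1+V_i)\lesssim DT .
\end{equation}
Part (c) now has two consequences. First, for any two instants up to the end of step $j$,
\begin{equation}\label{eq:mono}
F(\text{later})\ge F(\text{earlier})-ChDT .
\end{equation}
Second, $h^2\sum_{i\le j}\tr\Gamma_i^2\lesssim hDT+(F_{j+1})_+$. Lemma~\ref{lem:diss} then gives
\begin{equation}\label{eq:grad}
|g_{j+1}|^2+\sum_{i\le j}\int_0^h|g_{i,u}|_{\Gamma_i}^2\,du\lesssim D\big(\beta^2+hD\,(F_{j+1})_+\big).
\end{equation}

\paragraph{Step 2: A negligible event.}
Let $F_*=c_1/(hD)$ for a small constant $c_1$. Define
\[
\mathcal B_j=\Big\{\max_{i\le j}Q_i\le D,\quad\av{|Z|^2}_j>D/2,\quad F_j\le F_*\Big\},
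\qquad
\mathcal B=\{Q_0>D\}\cup\bigcup_{j<n}\mathcal B_j .
\]
We claim that $\PP(\mathcal B)\le h^4$.

Fix $z=z_j\in\mathcal B_j$. Throughout the ball $B(z,4\sqrt D)$ we have $K_j\le10\sqrt D$. By \eqref{eq:grad}, the function $\min(F_j,F_*)$ is $\sqrt D/400$-Lipschitz on this ball if $c_1$ and $\beta$ are small. Hence
\[
F_j\ge F_j(z)-D/100\qquad\text{on }B(z,4\sqrt D).
\]
If $|z-s_jy|\le3\sqrt D$, this ball contains $B(s_jy,\sqrt D)$, which has mass at least $1/2$ under $\gamma(\cdot-s_jy)$. So
\[
e^{F_j(z)}\le2e^{D/100}\int e^{F_j(z')}\gamma(z'-s_jy)\,dz' .
\]
The $q^*$-average over $y$ of the last integral is $\int p_j=1$.

The bound $Q_j\le D$ implies $\av{|Z|^2\mathbf 1_{\{|Z|^2>9D\}}}\le D/8$. Since $\av{|Z|^2}>D/2$, the posterior at $z$ gives probability at least $1/72$ to $D/4\le|Z|^2\le9D$. Consequently,
\begin{align*}
\PP(\mathcal B_j)
&\le72\iint\mathbf 1_{\{z\in\mathcal B_j,\ D/4\le|z-s_jy|^2\le9D\}}\,e^{F_j(z)}\gamma(z-s_jy)\,dz\,q^*(dy)\\
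&\le144\,e^{D/100}\int_{|v|^2\ge D/4}\gamma(v)\,dv\ \le\ 144\cdot2^{d/2}e^{-D/20}.
\end{align*}
Also $\PP(Q_0>D)\le2^{d/2}e^{-D}$ by Lemma~\ref{lem:size}. A union bound proves the claim.

\paragraph{Step 3: The cutoff.}
Set $\chi_{-1}=1$ and $\chi_j=\min\{1,(3-K_j/\sqrt D)_+\}$. During step $j$, we follow the quantity $1-\chi_j(1-\varphi(F_{j,u}))$. It starts at zero with $\chi_{-1}$. Call its final value $\Xi$, so that $\varphi(F_n)\le\Xi\le1$. Its expectation changes through the jumps of $\chi$ and through the two terms in Lemma~\ref{lem:ibp}.

Consider a path outside $\mathcal B$ with $K_j\ge2\sqrt D$. There is a first $i\le j$ with $Q_i>D$, and $i\ge1$. By \eqref{eq:Q}, $\av{|Z|^2}_{i-1}>D/2$. Since the path is not in $\mathcal B_{i-1}$, we have $F_{i-1}>F_*$. Moreover,
\[
F_*-ChDT=\frac{c_1-C\beta^2}{hD}\ge1 .
\]
By \eqref{eq:mono}, $F\ge1$ from then on, through the end of every step $l$ with $K_l\le3\sqrt D$.

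Outside $\mathcal B$, the jumps of $\chi$ and the term containing $\nabla\chi$ therefore contribute nothing. On $\mathcal B$ they contribute $O(T)$ per path, since $|\nabla\chi_j||b_u|\lesssim1$. Their total expected contribution is $O(h^2)$.

\paragraph{Step 4: The main term.}
On a given path, let $j$ be the last step during which $\chi_j\mathbf 1_{\{|F_{j,u}|<1\}}$ is somewhere nonzero. By Lemma~\ref{lem:step}(a), Cauchy--Schwarz, \eqref{eq:V} and \eqref{eq:grad},
\[
\sum_{i\le j}\int_0^h|g_{i,u}\cdot b_u|\,du\lesssim\beta\sqrt{\beta^2+hD\,(F_{j+1})_+}\,.
\]
We have $F_{j+1}\le2$ by Lemma~\ref{lem:step}(c). If $\chi_{n-1}=0$, then $\Xi=1$. Otherwise \eqref{eq:mono} gives $F_{j+1}\le F_n+ChDT$. In both cases $(F_{j+1})_+\lesssim hDT+\sqrt\Xi$. Taking expectations and using $hD\le\beta$, we obtain
\[
\E\Xi\lesssim\beta^2+\beta^{3/2}(\E\Xi)^{1/4}.
\]
Hence $\E\Xi\lesssim\beta^2$. With \eqref{eq:tv}, this proves the first bound in \eqref{eq:two}.

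\subsection{Removing the Logarithmic Factor}

We now replace the maximum of $\kappa$ by a time average. Let $\beta=h\sqrt T$ and $K=c_2\beta^{-1/3}$, with $c_2$ small. We may assume $K\ge1$, since otherwise the bound is trivial. Then $n\le h^{-3}$ and $K\le c_2h^{-1/3}$. Define
\[
M_j=\Big(\frac1n\sum_{i\le j}\kappa_i^{18}\Big)^{1/18},\qquad
\chi_j=\min\{1,(2-M_j/K)_+\},\qquad
a=\big(\E\min(M_{n-1},2K)^{18}\big)^{1/18}.
\]
The function $M_j$ is $1$-Lipschitz. If $M_j\le2K$, then $h\kappa_i^2\le4hK^2n^{1/9}\le4c_2^2$ for $i\le j$, so Lemmas~\ref{lem:step} and~\ref{lem:diss} apply. They give
\begin{equation}\label{eq:crude}
\max_{i\le j+1}|g_i|^2+\sum_{i\le j}\int_0^h|g_{i,u}|_{\Gamma_i}^2\,du\lesssim\beta^2M_j^8,
\qquad
h^3\sum_{i\le j}(1+V_i)\lesssim\beta^2M_j^4 .
\end{equation}
In particular, $|g_j|\lesssim c_2^3M_j$.

\paragraph{Step 1: $a\lesssim\sqrt d$.}
Draw $z_j\sim p_j$ and then draw $Y$ from the posterior. Given $Y$, the residual $Z$ has density proportional to $e^{F_j(s_jY+Z)}\gamma(Z)$. Gaussian integration by parts, applied to the field $\chi_j^{18}|Z|^{16}Z$, gives
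\[
\E(\chi_j|Z|)^{18}\le(d+16)\,\E(\chi_j|Z|)^{16}+\E\big[(\chi_j|Z|)^{17}(18+\chi_j|g_j|)\big].
\]
By H\"older's inequality, $\|\chi_jZ\|_{L^{18}}\lesssim\sqrt d+c_2^3a$.

Let $\tau$ be the first $j$ with $M_j>K$, or $n-1$ if there is none. By \eqref{eq:Q} and convexity, $Q_{j+1}^9\le(1-h)Q_j^9+2^9h\av{|Z|^{18}}_j$. Summation gives
\[
\frac1n\sum_{j\le\tau}Q_j^9\le\frac{Q_0^9}{T}+\frac{2^9}{n}\sum_{j<\tau}\av{|Z|^{18}}_j .
\]
Here $\chi_j=1$ for $j<\tau$, and $\E Q_0^9\lesssim d^9$ by Lemma~\ref{lem:size}. Since $\min(M_{n-1},2K)\le2M_\tau$ and $\kappa^2\le1+Q$, we get $a\lesssim\sqrt d+c_2^3a$. Fix $c_2$ small enough to absorb the last term.

\paragraph{Step 2: Dissipation for the cutoff.}
Let $G_j$ be the gradient of $M_j^{18}$ with respect to $z_j$, which exists almost everywhere. During step $j$ it becomes $(I+u\Gamma_j)^{-1}G_j$. At the next grid point, the vector $\nabla\kappa_{j+1}^{18}/n$ is added.

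As long as $M_j\le2K$, the added vectors have total length $O(K^{17})$. Each step decreases $|G|^2$ by at least $ch|G_j|_{\Gamma_j}^2$. Hence $h\sum|G_j|_{\Gamma_j}^2\lesssim K^{34}$ over these steps. Since $\nabla\chi_j$ vanishes unless $K\le M_j\le2K$,
\[
\sum_j\int_0^h|\nabla\chi_j|_{\Gamma_j}^2\,du\lesssim K^{-2}\,\mathbf 1_{\{M_{n-1}\ge K\}} .
\]

\paragraph{Step 3: Conclusion.}
The jumps of $\chi$ can only decrease $\chi\varphi(F)$. By Lemma~\ref{lem:ibp}, Lemma~\ref{lem:step}(a), \eqref{eq:crude} and Cauchy--Schwarz,
\[
\E[\chi_{n-1}\varphi(F_n)]\lesssim\beta^2a^6+\beta K\,\PP(M_{n-1}\ge K)
\le\beta^2a^6+\beta a^4K^{-3}\lesssim\beta^2d^3 .
\]
Also $\PP(\chi_{n-1}<1)\le(a/K)^3\lesssim\beta d^{3/2}$. Now \eqref{eq:tv} proves the second bound in \eqref{eq:two}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first take $d=1$ and use the coordinates \eqref{eq:x}. Fix any grid $\infty=\sigma_0>\dots>\sigma_N=\delta/(1-\delta)$. Let $p$ be the output law and let $\rho=f_{\sigma_N}$. Put $\eps_1=\TV(p,\rho)$. Throughout, $\delta$ and $\eps_1$ are smaller than constants that depend on $\eta$. For an interval $I$, we write $f_\sigma(I)$ for its mass.

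\subsection{Local Structure of the Target}

Let $A_k(\sigma)=e^{-\omega_k^2\sigma^2/2}$. Define $\psi_\sigma(x)=\sum_kA_k(\sigma)\cos\omega_kx$ and $\zeta_\sigma=-\sigma\partial_x\psi_\sigma$.

\begin{lemma}\label{lem:local}
For every small $\eta$ there is $\sigma_*\in(0,1/100)$ such that, for $x\in[1/4,3/4]$, $\sigma\le\sigma_*$, $0\le i\le3$ and $0\le j\le1$,
\[
(\sigma\partial_x)^i(\sigma\partial_\sigma)^j\zeta_\sigma=O(1),\qquad
(\sigma\partial_x)^i(\sigma\partial_\sigma)^j(\xi_\sigma-\eta\zeta_\sigma)=O(\eta^2),\qquad
\sigma\partial_\sigma\log f_\sigma=O(\eta).
\]
\end{lemma}

\begin{proof}
First extend $\mu$ periodically. Choose $m$ with $1\le3^m\sigma<3$. Write $\mu=\Pi\mu_m$, where $\Pi$ is the product of the factors in \eqref{eq:riesz} with $k<m$. The Fourier frequencies of $\mu_m$ are the numbers $l\omega_m$ with $l\in\mathbb Z$. By uniqueness of balanced ternary expansions, the coefficient is $1$ at $l=0$, is $\eta/2$ when $|l|$ is a power of $3$, and is at most $\eta^2/4$ otherwise.

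Put $y=x+\sigma v$. Since $\sum_{k<m}\sigma\omega_k\lesssim1$, Taylor expansion of $\log\Pi$ and of the exponential gives
\[
\frac{\Pi(y)}{\Pi(x)}=1+\eta\sum_{k<m}(\cos\omega_ky-\cos\omega_kx)+\eta^2E(v).
\]
Here $E$, the sum, and their first two derivatives in $v$ are $O(e^{|v|})$.

Multiply by a fixed derivative of $\gamma(v)$ and integrate against the Fourier series of $\mu_m$. Two integrations by parts give a factor $O(l^{-2})$ in the $l$-th term, so all remainders are summable. A derivative of $\gamma$ of positive order has integral zero. We obtain
\[
f_\sigma(x)=\Pi(x)(1+O(\eta)),\qquad
(\sigma\partial_x)^if_\sigma(x)=\Pi(x)\big(\eta(\sigma\partial_x)^i\psi_\sigma(x)+O(\eta^2)\big)\quad(1\le i\le6).
\]
Restricting $\mu$ to $[0,1]$ changes the left sides by $O(e^{-c/\sigma^2})$, whereas $\Pi(x)\gtrsim\sigma$. This change is absorbed when $\sigma_*$ is small. The lemma now follows from the quotient rule, the heat equation $\partial_\sigma f=\sigma\partial_x^2f$, and the bounds $\sum_k(\sigma\omega_k)^iA_k(\sigma)\lesssim_i1$ for $i\ge1$.
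\end{proof}

Let $\sigma\le r\le\sigma_*$, and let $I\subset[0.3,0.7]$ have length comparable to $r$. Between levels $\sigma$ and $r$, the exact flow preserves mass and moves points by $O(\eta r)$. Also $\log f_r$ varies by $O(\eta)$ near $I$. Thus, for $x\in I$,
\begin{equation}\label{eq:mass}
f_\sigma(I)=(1+O(\eta))\,|I|f_r(x),\qquad f_\sigma(x)\le(r/\sigma)^{1/2}f_r(x).
\end{equation}
For $r\le\sigma\le\sigma_*$, the first relation holds with $f_\sigma(x)$ in place of $f_r(x)$.

Fix $n_*$ with $3^{-n_*}\le\sigma_*$. A \emph{cell} is a triadic interval $I\subset[1/3,2/3]$ of length $3^{-n}$, with level $n\ge n_*$. By the preceding relations, each of its children $I^1,I^2,I^3$ carries between $1/4$ and $1/2$ of $\rho(I)$. In particular, $\rho(I)\lesssim_\eta3^{-n/2}$.

\subsection{The Euler Path}

Let $J\ge1$ be the first index with $\sigma_J\le\sigma_*$. The Euler maps are increasing, and in the region of Lemma~\ref{lem:local} the speed is $O(\eta)$. Comparison with the paths through $0.3$ and $0.7$ at level $\sigma_J$ shows that every path ending at $x\in[1/3,2/3]$ lies in that region from step $J$ on.

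Interpolate this path linearly in $\sigma$, and extend it as a constant on $[\sigma_J,\sigma_*]$. The resulting path $x_\sigma$ satisfies $|x_\sigma-x|\lesssim\eta\sigma$.

Set $\sigma^+=\sigma_j$ on $(\sigma_{j+1},\sigma_j]$ for $j\ge J$, and $\sigma^+=\infty$ on $(\sigma_J,\sigma_*]$. We use the conventions $\xi_\infty=\zeta_\infty=A_k'(\infty)=0$. Let
\[
w(\sigma)=1-\sigma/\sigma^+ .
\]
Let $\hat\xi_\sigma$ be the velocity field of the paths $x_\sigma$, and put $e_\sigma=\hat\xi_\sigma-\xi_\sigma$. We claim that
\begin{equation}\label{eq:err}
(\sigma\partial_x)^ie_\sigma=O(\eta w)\quad(0\le i\le2),\qquad
e_\sigma=\eta(\zeta_{\sigma^+}-\zeta_\sigma)+O(\eta^2w).
\end{equation}
If $\sigma^+=\infty$, this is Lemma~\ref{lem:local}. Otherwise $\hat\xi_\sigma(y)=\xi_{\sigma^+}(y+\Delta(y))$, where $\Delta=(\sigma^+-\sigma)\xi_{\sigma^+}(y+\Delta)$. Implicit differentiation gives $(\sigma^+\partial_y)^i\Delta=O(\eta w\sigma^+)$. Hence $(\sigma^+\partial_y)^i(\hat\xi_\sigma-\xi_{\sigma^+})=O(\eta^2w)$. It remains to estimate $\xi_{\sigma^+}-\xi_\sigma$. For $w\le1/2$, integrate the $\sigma$-derivative in Lemma~\ref{lem:local}. For $w>1/2$, estimate the two terms separately.

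\subsection{The Error in One Cell}

For three numbers $a_1,a_2,a_3$, write $\Delta^2a_i=a_1-2a_2+a_3$. Define
\[
\mathcal X(I)=\Delta^2\log\frac{p(I^i)}{\rho(I^i)},\qquad
c_k(I)=\Delta^2\frac1{|I^i|}\int_{I^i}\cos\omega_kx\,dx,\qquad
b_k=\int_{\sigma_N}^{\sigma_*}\big(A_k'(\sigma^+)-A_k'(\sigma)\big)\,d\sigma .
\]
For a cell of level $n$, direct integration and Taylor's formula give
\begin{equation}\label{eq:ck}
c_k=0\quad(k>n),\qquad c_n=\frac{9\sqrt3}{2\pi}>2.4,\qquad|c_k|\le(2\pi/3)^2\,9^{k-n}\quad(k<n).
\end{equation}

\begin{lemma}\label{lem:cell}
There is a function $\theta(\eta)$, tending to zero with $\eta$, such that every cell of level $n$ with $p(I)\le2\rho(I)$ satisfies
\[
\Big|\mathcal X(I)+\eta\sum_{k\le n}c_k(I)b_k\Big|
\le\eta\,\theta(\eta)\int_{\sigma_N}^{\sigma_*}\min\Big(3^n\sigma,\frac1{3^n\sigma}\Big)^{1/4}w(\sigma)\,\frac{d\sigma}{\sigma}+C_\eta3^{-n/2}.
\]
\end{lemma}

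\begin{proof}
Let $r=3^{-n}$ and $I_\sigma=\{x_\sigma:x\in I\}$. For $\sigma\le r$, the intervals $I_\sigma^i$ have length comparable to $r$. Since $|\partial_x\hat\xi_\sigma|\lesssim\eta/\sigma$, we have $|I_\sigma|\lesssim\sqrt{r\sigma}$ for $\sigma\ge r$.

Put $G(\sigma)=\Delta^2\log f_\sigma(I^i_\sigma)$. The continuity equation gives
\[
G'(\sigma)=\Delta^2\,\frac{1}{f_\sigma(I^i_\sigma)}\int_{I^i_\sigma}\partial_x(f_\sigma e_\sigma)\,dx .
\]
For $\sigma\le r$, evaluate each integral at its endpoints and use \eqref{eq:mass} and \eqref{eq:err}. For $\sigma\ge r$, each quotient is an average of $\partial_xe_\sigma-e_\sigma\xi_\sigma/\sigma$, a function whose derivative is $O(\eta w/\sigma^2)$. In both cases
\begin{equation}\label{eq:far}
|G'(\sigma)|\lesssim\frac{\eta w}{\sigma}\min(\sigma/r,\,r/\sigma)^{1/2}.
\end{equation}
The same argument gives this bound for the linearized expression
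\[
\ell(\sigma)=\eta\,\Delta^2\frac1{|I^i|}\int_{I^i}\partial_x(\zeta_{\sigma^+}-\zeta_\sigma)\,dx
=-\eta\sum_kc_k(I)\big(A_k'(\sigma^+)-A_k'(\sigma)\big).
\]

Fix a large $K$, and let $\eta$ be small in terms of $K$. For $K^{-1}\le\sigma/r\le K$, the endpoints have moved by $O_K(\eta r)$, and $f_\sigma$ is constant on $I_\sigma$ up to a factor $1+O_K(\eta)$. By \eqref{eq:err}, $|G'-\ell|\lesssim_K\eta^2w/\sigma$ in this range. Outside it, use \eqref{eq:far}. Thus $\int|G'-\ell|\,d\sigma$ is bounded by the integral term of the lemma, with $\theta=CK^{-1/4}+C_K\eta$. Letting $K$ grow slowly as $\eta\to0$ makes $\theta$ tend to zero.

We have $G(\sigma_N)=\Delta^2\log\rho(I^i)$ and $G(\sigma_*)=\Delta^2\log|I^i_{\sigma_J}|+O_\eta(\sqrt r)$. It remains to show that the logarithm of the density of $x_J$ oscillates by $O_\eta(\sqrt r)$ on $I_{\sigma_J}$, since this gives $\Delta^2\log p(I^i)=G(\sigma_*)+O_\eta(\sqrt r)$.

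Use the coordinates \eqref{eq:z}, and put $s_*=1/\sigma_*$. For $j<J$ we have $s_j<s_*$. The derivative of step $j$ is $1+(s_{j+1}-s_j)s_j\nu_j(z)$, where $\nu_j$ is the posterior variance of $Y$. As $Y\in[0,1]$, we have $\nu_j\le1$ and $|\nu_j'|\le s_j\nu_j$. The logarithm of this derivative is therefore Lipschitz with constant
\[
s_*\min\{1,(s_{j+1}-s_j)s_*\}.
\]
These constants sum to at most $s_*^3+s_*$ over $j<J$. Also $dz_j/dz_0\le e^{s_*^2}$ for $j<J$. So $\log(dz_J/dz_0)$ is $O_\eta(1)$-Lipschitz in the seed $z_0$, whatever the grid.

Each closed ninth of $[0,1]$ has $\mu$-mass at least $(1-\eta)^2/9$. Hence $\rho$ gives mass at least $1/10$ to each third, and $p$ gives mass at least $1/20$. By monotonicity, the seeds that end in the middle third lie in a fixed bounded interval. There $\log\gamma$ is Lipschitz, and the seeds that end in $I$ form an interval of length $O(p(I))=O_\eta(\sqrt r)$. This proves the required oscillation bound.
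\end{proof}

\subsection{No Grid Cancels All Frequencies}

Let $n_1=\lfloor\log_3(1/\sigma_N)\rfloor$ and $L=\log(1/\delta)$. For a small absolute constant $\alpha\le1/10$, define
\[
\pi(v)=e^{-\alpha\operatorname{dist}(v,[n_1/2,n_1])},\qquad
\tilde\pi(\sigma)=\pi(\log_3(1/\sigma)),\qquad
\mathcal E=\int_{\sigma_N}^{\sigma_*}\tilde\pi(\sigma)w(\sigma)\,\frac{d\sigma}{\sigma}.
\]

\begin{lemma}\label{lem:convex}
With constants independent of $\eta$ and of the grid,
\[
\sum_k\pi(k)b_k\gtrsim\mathcal E\gtrsim\min(L^2/N,\,L).
\]
\end{lemma}

\begin{proof}
Let $S=\sum_k\pi(k)A_k$. Then $\sigma^2S''(\sigma)=\sum_k\pi(k)a(y_k)$, where
\[
a(y)=y(y-1)e^{-y/2},\qquad y_k=\omega_k^2\sigma^2,\qquad y_{k+1}=9y_k .
\]
For $\sigma\le\sigma_*$, exactly one $y_k$ lies in $[1,9)$; call it $y$. Since $a(v)\ge-\min(v,1/4)$ on $[0,1]$, the negative values $a(y_k)$ sum to at least $-\min(y/8,3/8)$. The function $a$ is unimodal on $[1,\infty)$, with its maximum between $4$ and $5$. There are three cases:
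\begin{itemize}
\item If $1\le y\le1.4$, then $a(9y)\ge a(12.6)>0.26$.
\item If $1.4\le y\le2$, then $a(y)\ge a(1.4)>0.27$.
\item If $2\le y<9$, then $a(y)\ge\min(a(2),a(9))>0.7$.
\end{itemize}
In each case $\sum_ka(y_k)\ge0.01$. Moreover, $|\log(\pi(k)/\tilde\pi(\sigma))|\lesssim\alpha(1+|\log y_k|)$. For small $\alpha$, therefore, $\sigma^2S''(\sigma)\gtrsim\tilde\pi(\sigma)$ on $(0,\sigma_*]$.

For finite $\sigma^+$, integrating from $\sigma$ to $\min(\sigma^+,2\sigma)$ and using $S''\ge0$ on the rest of the step gives
\[
S'(\sigma^+)-S'(\sigma)\gtrsim\tilde\pi(\sigma)w(\sigma)/\sigma .
\]
This also holds when $\sigma^+=\infty$, because $-\sigma S'(\sigma)=\sum_k\pi(k)y_ke^{-y_k/2}\gtrsim\tilde\pi(\sigma)$. Integration over $\sigma$ proves the first inequality.

The range on which $\tilde\pi=1$ has logarithmic length comparable to $L$, and the grid cuts it into at most $N$ pieces. A piece of logarithmic length $v$ contributes at least $v-1+e^{-v}$ to $\mathcal E$. This function is convex and comparable to $\min(v^2,v)$. Jensen's inequality gives the second inequality.
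\end{proof}

Let $I_n(x)$ be the cell of level $n$ that contains $x$. Suppose that $p(I_n(x))\le2\rho(I_n(x))$ for all $n\ge n_*$. Multiply the estimate of Lemma~\ref{lem:cell} by $\pi(n)$ and sum over $n\ge n_*$. By \eqref{eq:ck}, the diagonal terms dominate, because
\[
\sum_{n>k}\pi(n)(2\pi/3)^29^{k-n}\le\pi(k).
\]
The terms $\pi(k)|b_k|$ with $k<n_*$, and the sum $\sum_n\pi(n)3^{-n/2}$, are $O_\eta(e^{-\alpha n_1/2})$. We obtain
\[
\sum_{n\ge n_*}\pi(n)|\mathcal X(I_n(x))|\ge\eta\sum_k\pi(k)|b_k|-C\eta\,\theta(\eta)\,\mathcal E-C_\eta\delta^{c}.
\]
Fix $\eta$ so small that, by Lemma~\ref{lem:convex}, the second term is at most half of the first. All constants are now absolute. Since $\sum_n\pi(n)^2\lesssim L$, Cauchy--Schwarz gives
\begin{equation}\label{eq:square}
\min(L^2/N,\,L)\lesssim\sqrt L\,\Big(\sum_{n\ge n_*}\mathcal X(I_n(x))^2\Big)^{1/2}+\delta^c .
\end{equation}

\subsection{From Cell Errors to Total Variation}

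We use the standard stopping argument for martingale square functions \citep{burk}. Let $D(I)=p(I)/\rho(I)$ and $\lambda=200\eps_1\le1/2$. The maximal cells with $|D-1|>\lambda$ are disjoint. Since $\|p-\rho\|_1=2\eps_1$, their total $\rho$-mass is at most $1/100$.

Stop at a cell if it, or one of its children, satisfies $|D-1|>\lambda$. Each child carries at least a quarter of its parent's mass, so the stopped cells cover mass at most $1/25$. The points of the middle third that are never stopped therefore have mass at least $1/20$.

On the unstopped cells of level $n_*$, the stopped process $D(I_n(x))$ is a $\rho$-martingale that stays within $\lambda$ of $1$. By orthogonality of its increments, the integral of the sum of its conditional variances is at most $\lambda^2$. At an unstopped cell, $\mathcal X(I)^2$ is at most a constant times this conditional variance. Hence some point $x$ that is never stopped satisfies
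\[
\sum_{n\ge n_*}\mathcal X(I_n(x))^2\lesssim\eps_1^2 .
\]
Applying \eqref{eq:square} at this point yields
\begin{equation}\label{eq:final}
\min(L^2/N,\,L)\lesssim\eps_1\sqrt L+\delta^c .
\end{equation}

For $q^*=\mu^{\otimes d}$, the sampler acts on each coordinate separately, so its output law is $p^{\otimes d}$. Choose a set $E$ with $p(E)-\rho(E)=\eps_1$. From each coordinate $x$, draw a bit with success probability $\frac12+\frac12(\mathbf 1_E(x)-\rho(E))$. The bits are fair under $\rho$ and have bias $\eps_1/2$ under $p$. A majority vote gives
\[
\TV(p^{\otimes d},\rho^{\otimes d})\gtrsim\min(1,\sqrt d\,\eps_1).
\]
If the left side is at most $\eps\le c_0$, then $\eps_1\lesssim\eps/\sqrt d$. For small $c_0$, the hypothesis $\sqrt d\,\delta^{c_0}\le\eps$ makes $\delta$ small and absorbs the last term of \eqref{eq:final}. The minimum in \eqref{eq:final} then cannot equal $L$, and we conclude that $N\gtrsim\sqrt d\,L^{3/2}/\eps$. \qed

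\section{Proofs for Manifolds and the VP Predictor}\label{app:manifold}

\subsection{Proof of Theorem~\ref{thm:manifold}}

\paragraph{Upper bound.}
Constants here may depend on $q^*$. Let $\mathcal M$ be the manifold, $k$ its dimension, and $a$ the density. Let $\sigma$ be small and put $\ell=\log(1/\sigma)$.

Suppose $\operatorname{dist}(x,\mathcal M)\le2\sigma\ell$. Write $x=y_0+\sigma\nu$, where $y_0$ is the nearest point of $\mathcal M$, and let $\Pi$ be the projection onto the tangent space at $y_0$. The posterior mass outside $B(y_0,8\sigma\ell)$ is smaller than any power of $\sigma$. Inside this ball, parametrize $\mathcal M$ as $y=y_0+\sigma v+O(\sigma^2|v|^2)$, with $v$ tangent. The density and the volume element vary by a factor $1+O(\sigma\ell)$, and
\[
|x-y|^2/\sigma^2=|\nu|^2+|v|^2+O(\sigma\ell^3).
\]
Integrating in $v$ gives the following expansions of the density, the posterior mean $m$, and $\Gamma$:
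\begin{equation}\label{eq:laplace}
f_\sigma(x)=\frac{a(y_0)e^{-|\nu|^2/2}}{(2\pi\sigma^2)^{(d-k)/2}}\big(1+O(\sigma\ell^3)\big),\qquad
m=y_0+O(\sigma^2\ell^3),\qquad
\Gamma=\Pi+O(\sigma\ell^3).
\end{equation}

Consider a step to $\sigma'=\theta\sigma\le\sigma$ for which $\tau=\sigma^2\ell^4/\sigma'$ is small. If $|\nu|\le\ell$, then
\[
x'=\theta x+(1-\theta)m=y_0+\sigma'\big(\nu+O(\tau/\ell)\big).
\]
The Jacobian determinant of the step is $\det(\theta I+(1-\theta)\Gamma)=\theta^{d-k}(1+O(\tau))$. Apply \eqref{eq:laplace} at $(\sigma,x)$ and at $(\sigma',x')$. The ratio at $x'$ of the transported density to $f_{\sigma'}$ is then $1+O(\tau)$. The points with $\operatorname{dist}(x,\mathcal M)>\sigma\ell$ have $f_\sigma$-mass at most $\PP(|Z|>\ell)\le\sigma\le\tau$. One step started from $f_\sigma$ therefore has TV error $O(\tau)$.

Use Theorem~\ref{thm:upper} to reach $\sigma=e^{-B}\eps^2$ with error $\eps/2$, where $B$ is a large constant. This takes $O(\eps^{-1}\log^{3/2}(1/\eps))$ steps. If the final noise level is larger than this, Theorem~\ref{thm:upper} alone suffices. Otherwise continue with
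\[
\sigma'=\sigma^2\ell^6/\eps,
\]
and shorten the last step so that it ends at $\delta/(1-\delta)$. Each of these steps has $\tau\le\eps/\ell^2$.

Along the full steps, the variable $u=\ell-\log(1/\eps)$ satisfies $u_{i+1}=2u_i-6\log\ell_i$. Initially $u_0\ge B$ and $\ell_0\le2u_0$. For large $B$, the sequence $u_i$ increases, so $\ell_i\le2u_i\le2^{i+1}u_0$. Hence
\[
2^{-i}u_i\ge u_0-3\sum_{j\ge0}2^{-j}\log(2^{j+1}u_0)\ge u_0/2 .
\]
At most $\log_2\log(1/\delta)+1$ further steps are needed. By the triangle inequality and data processing, they add an error $O(\eps/B^2)$, which is at most $\eps/2$ for large $B$.

\paragraph{Lower bound.}
For the circle, the posterior angle $\phi$ between $Y$ and $z$ has density proportional to $e^{s|z|\cos\phi}$. So $m_s(z)$ is a nonnegative multiple of $z$. This density is $O(\sqrt{1+s|z|})$, which gives
\[
1-|m_s(z)|=\av{1-\cos\phi}\ge\frac{c}{1+s|z|}.
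\]
Put $u_j=|z_j|-s_j$. By \eqref{eq:z},
\[
u_{j+1}=u_j-(s_{j+1}-s_j)\big(1-|m_{s_j}(z_j)|\big).
\]
Under the exact law, $|z|-s\ge-|Z|$, and $\PP(|Z|>3)<1/10$. If the TV error is at most $1/2$, some path therefore has $u_0\le3$ and $u_N\ge-3$. Along it, $|z_j|\le s_j+3$ and each decrement of $u_j$ is at most $6$. Hence $1+s_{j+1}\le C(1+s_j)^2$. Since $s_0=0$ and $1+s_N=1/\delta$, we get $N\ge\log_2\log(1/\delta)-C$. \qed

\subsection{Proof of Proposition~\ref{prop:vp}}

For $Y=0$, step \eqref{eq:vp} multiplies $X$ by $(1-\alpha\alpha')/(1-\alpha^2)$. The exact flow multiplies it by $\sqrt{(1-\alpha'^2)/(1-\alpha^2)}$. With $\alpha=\tanh\lambda$, the ratio of these factors is $\cosh(\lambda'-\lambda)$. The initialization contributes a further factor $\cosh\lambda_0$, and $\lambda_N\ge L=\log(1/\delta)$.

The output is therefore a centered Gaussian whose standard deviation is too large by a factor $e^u$. By convexity,
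\[
u\ge(N+1)\log\cosh\frac{L}{N+1}\gtrsim\min\Big(\frac{L^2}{N+1},\,L\Big).
\]
The TV distance between the two Gaussians is at least $c\min(1,\sqrt d\,u)$, and the claim follows. \qed

\end{document}
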